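# Aspiration-Weighted Influence at Second Hand: A Sharp Anything-Goes Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Aspiration-Weighted Luce Model of Ye (2026), a follower puts weight $\alpha$ on an influencer's choices, mixes them with her own Luce probabilities, and conditions on her menu. We ask what the model predicts when influence reaches the decision maker (DM) through an unobserved finite acyclic network of such followers. If they share one utility and can all choose whatever the DM can, aspirational dampening survives. With unrestricted menus and at least three alternatives, any continuous response pattern can be approximated at small amplitude, for every $\alpha$ and every common utility. Our main result finds the supremum of the attainable amplitudes when the DM has at least two feasible and two infeasible alternatives. For each $0<t<2-1/\alpha$ there is a single utility under which networks approximate $(1-t)p_0+t\,g(q)$ for every continuous choice rule $g$, where $p_0$ is the DM's baseline and $q$ is the influencer's distribution. No $t>\max\{0,2-1/\alpha\}$ works, even with heterogeneous tastes. In the same setting, any finite full-support dataset is fitted exactly at every $\alpha$ above an explicit threshold. These values form the whole identified set when choices have greater spread than exposures.

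## 1. Introduction

What can be said about a consumer who sees an influencer only through other people? A designer's collection is picked up by bloggers, each of whom can obtain some of it. Their readers copy what they can and are copied in turn. An analyst may record what the designer displays and what the last consumer buys, without seeing anyone in between.

For a single link, Ye (2026) gives a tight answer. In the Aspiration-Weighted Luce Model (AWLM), choice responds proportionally to shifts among feasible goods. It responds less when more of the display is infeasible, an effect called *aspirational dampening*. Two exposures that induce different choices identify the influence strength $\alpha$ and the baseline $p_0$. Ye names networks as a direction for extension. We determine how far these results extend to the relation between the original influencer and the final consumer.

One might expect intermediaries only to blur the influencer's signal. However, a follower who discards almost everything she sees multiplies the small feasible remainder by about $\alpha/(1-\alpha)$. She also adds her own tastes, but these are removed at the next link if her favorite good is infeasible there. When $\alpha>1/2$, a chain of such followers raises an arbitrarily small positive share toward $2-1/\alpha$. We show that this share can be allocated according to any continuous function of the display.

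We have three sets of results. Throughout, networks are finite and acyclic, their size is unrestricted, and the DM has at least two feasible alternatives.

The first concerns the *shape* of the response. With a common utility, dampening survives if every intermediary's menu contains the DM's (Proposition 1). If menus are unrestricted and there are at least three alternatives, every continuous shape can be approximated at small amplitude, whatever $\alpha$ and the utility may be (Theorem 1).

The second concerns its *size*. Suppose at least two alternatives are infeasible for the DM. Then any share of her behavior below

$$\theta=\max\{0,\;2-1/\alpha\}$$

can be made arbitrary, and no share above $\theta$ can (Theorem 2). At $\alpha=2/3$, this is half of her choices. The agents in the construction have the same $\alpha$ and the same utility, which is fixed before the target rule and the accuracy are chosen. They differ only in their menus and in whom they watch.

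The third concerns *identification*, again with two infeasible alternatives. Every finite full-support dataset is rationalized at all sufficiently large $\alpha$, and our threshold is exact when choices have greater spread than exposures (Theorem 3). In particular, relayed data can pass all of Ye's overidentifying restrictions and return the wrong $\alpha$. This does not contradict Ye's theorems, which take the DM's own exposure as observed. It shows what is lost when that observation is replaced by an upstream one.

Section 2 discusses earlier work. Section 3 defines relayed influence and studies its comparative statics. Section 4 proves the shape and size theorems, and Section 5 applies them to data. Section 6 concludes.

## 2. Related Literature

**Stochastic Choice and Social Influence.** The closest work is Ye (2026), from which we take the choice rule, itself built on Luce (1959). The February and December versions of that paper give different axioms for the same rule, and our results apply to both. Chambers, Cuhadaroglu, and Masatlioglu (2023) identify mutual influence between agents who share a menu. Relayed influence goes back to Katz and Lazarsfeld (1955). In the network models of Friedkin and Johnsen (1990) and Chen (2014), each agent averages her neighbors' behavior with her own inclination, so the response to a source is affine at any distance. Conditioning on different menus removes this property.

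**Anything-Goes Theorems and Approximation.** Our question follows Sonnenschein (1973), Mantel (1974), and Debreu (1974). Kirman and Koch (1986) obtain such a result with identical preferences. Universality is also known for neural networks (Hornik, Stinchcombe, and White, 1989), for networks derived from epidemic models with real output weights (Gao and Caines, 2022), and for resistive networks supplied with amplifiers (Scellier and Mishra, 2023). Here all weights are probabilities, so both sign changes and amplification must come from feasibility constraints. The idea that a function space stable under a nonlinear operation must be an algebra is classical; see de Leeuw and Katznelson (1963).

**Contraction and Amplification.** Our measure of spread is one minus the Doeblin coefficient (Makur and Singh, 2023). Bounding it link by link follows the method of Evans and Schulman (1999) and the nonlinear contraction curves of Polyanskiy and Wu (2014) and Lee, Lu, Makur, and Singh (2026). Those papers study Markov kernels, which cannot increase spread, whereas conditioning can. The amplifying recursion is that of Beverton and Holt (1957). We also use the rescaled iteration of Koenigs (1884) and the cancellation argument of Rådström (1952), proving the versions we need.

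## 3. The Model

Let $X$ be a finite set of alternatives and $\Delta=\Delta(X)$. Fix the DM's menu $S\subseteq X$, with $|S|\ge2$. Vectors on subsets of $X$ are extended by zero. We write $v(T)=\sum_{x\in T}v(x)$, $|v|$ for the $\ell^1$ norm, and $\delta_x$ for a point mass. Functions on $\Delta$ carry the norm $\|f\|=\sup_q|f(q)|$, and their closures are taken in this norm.

### 3.1 Direct influence

Fix $\alpha\in(0,1)$ and put

$$\kappa=\frac{1-\alpha}{\alpha},\qquad \theta=\max\{0,1-\kappa\}=\max\{0,2-1/\alpha\}.$$

An AWLM follower with menu $T$, baseline $b_T\in\Delta(T)$, and exposure $e\in\Delta$ chooses according to

$$F_T(e)=\frac{\kappa b_T+e|_T}{\kappa+e(T)}.\tag{1}$$

A Luce utility $u:X\to\mathbb R_{++}$ gives the baseline $b_T=u(\cdot\mid T)=u|_T/u(T)$.

### 3.2 Relayed influence

**Definition 1 (Relay network).** A *relay network* consists of an influencer $0$ and followers $1,\dots,n$ with common influence strength $\alpha$. Follower $i$ has a nonempty menu $S_i$, a baseline $b_i\in\Delta(S_i)$, and attention weights $w_{ij}\ge0$ on agents $j<i$ that sum to one. When the influencer displays $q\in\Delta$, exposures and choices are

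$$r_0(q)=q,\qquad e_i(q)=\sum_{j<i}w_{ij}r_j(q),\qquad r_i(q)=\frac{\kappa b_i+e_i(q)|_{S_i}}{\kappa+e_i(q)(S_i)}.$$

Follower $n$ is the DM, with $S_n=S$ and $b_n=p_0$. Her *relayed rule* is $p=r_n$. An *$(\alpha,u)$-network* is one in which $b_i=u(\cdot\mid S_i)$ for all $i$.

Ye's model is the case $n=1$. Our constructions produce $(\alpha,u)$-networks, while our impossibility results allow arbitrary baselines.

### 3.3 Comparative statics

Dampening extends to intermediaries who are at least as well placed as the DM.

**Proposition 1 (Richer intermediaries).** *Consider an $(\alpha,u)$-network with $S\subseteq S_i$ for all $i$, and write $\zeta=q|_{X\setminus S}$. There is a function $\beta$ with values in $[0,1]$, nonincreasing in each coordinate of $\zeta$, such that*

$$p(q)=(1-\beta(\zeta))\,p_0+\beta(\zeta)\,q(\cdot\mid S)\qquad\text{whenever }q(S)>0.$$

The proof is in Appendix B. Moving exposure from $S$ to infeasible goods thus weakly lowers the weight on the influencer. This can fail once intermediaries lack some of the DM's goods.

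**Example 1 (Dampening reversed).** Let $X=\{x,y,z,w\}$, $S=\{x,y\}$, $u\equiv1$, and $\alpha=1/2$. The influencer displays $q=\mu\delta_x+(1-\mu)\delta_w$.

Follower 1 has menu $\{x,z\}$ and watches the influencer. Follower 2 has menu $\{y,z\}$ and watches follower 1. The DM divides her attention equally between follower 2 and a follower with menu $\{x\}$. Then

$$r_1(z)=\frac1{2+2\mu},\qquad r_2(y)=\frac{1+\mu}{3+2\mu},\qquad p(x)=\frac{6+4\mu}{10+7\mu}.$$

Hence $p=(1-\beta)p_0+\beta\delta_x$ with $\beta=(2+\mu)/(10+7\mu)$. This weight rises as the feasible share $\mu$ falls.

## 4. Characterization

We first describe the exposures that a network can deliver. A *baseline system* $b$ assigns a distribution $b_T\in\Delta(T)$, possibly with zeros, to each nonempty $T\subseteq X$. Consider networks in which every follower with menu $T$ uses $b_T$. A *feed* is a function $e:\Delta\to\Delta$ that is a convex combination of the functions $r_j$ in such a network. Let $E$ be the set of feeds. It has four elementary properties.

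- **(F1)** $E$ is convex and contains the identity and all constants. Networks can be placed side by side, and singleton menus supply the constants.
- **(F2)** If $e\in E$, then $F_T\circ e\in E$. This adds one follower.
- **(F3)** If $d,e\in E$, then $d\circ e\in E$. This replaces the influencer in the network for $d$ by the feed $e$.
- **(F4)** For fixed menus and weights, a feed is jointly smooth in $q$ and $b$, since all denominators are at least $\kappa$. Convergence of baselines therefore gives uniform convergence of the feed and of each of its derivatives in $q$.

The closure $\overline E$ inherits (F1)–(F3) by uniform continuity. Let $E_2\subseteq E$ consist of the feeds built from menus with at most two alternatives. It satisfies (F1), and it satisfies (F2) for $|T|\le2$.

### 4.1 The shape of the response

Let $H=\{h\in\mathbb R^X:h(X)=0\}$. For a full-support $c\in\Delta$, define the convex cone

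$$N=\{\lambda(e-c):\lambda\ge0,\ e\in E_2\}\subseteq C(\Delta,H).$$

It contains all constants in $H$. Since $e-c'=(e-c)+(c-c')$, it contains $e-c'$ for every $e\in E_2$ and $c'\in\Delta$. In particular, $N$ does not depend on $c$. By convexity, if $h\in N$ and $c$ has full support, then $c+\varepsilon h\in E_2$ for all small $\varepsilon>0$.

**Lemma 1 (Small feeds).** *Let $|X|\ge3$. For every $\alpha\in(0,1)$ and every baseline system:*

*(i) $N$ is dense in $C(\Delta,H)$.*

*(ii) Let $x\ne y$ and $s\in(0,1)$. For a dense set of $k\in C(\Delta,\mathbb R)$, the function $(s+\varepsilon k)\delta_x+(1-s-\varepsilon k)\delta_y$ belongs to $E_2$ for all small $\varepsilon>0$.*

*Proof.* For $x\neq y$, let

$$V_{xy}=\{f\in C(\Delta,\mathbb R):f\cdot(\delta_x-\delta_y)\in\overline N\}.$$

This is a closed convex cone containing the constants, and $V_{xy}=-V_{yx}$.

Take $T=\{x,y\}$ and a full-support $c$. Put $D=\kappa+c(T)$ and $a=F_T(c)(x)\in(0,1)$. For $h\in N$, write $h_x$ for its $x$-coordinate and $h_T=h_x+h_y$. Equation (1) gives

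$$F_T(c+\varepsilon h)-F_T(c)=\varepsilon g_\varepsilon\cdot(\delta_x-\delta_y),\qquad g_\varepsilon=\frac{h_x-ah_T}{D+\varepsilon h_T}.\tag{2}$$

Thus $g_\varepsilon\in V_{xy}$ for small $\varepsilon>0$. Letting $\varepsilon\to0$ and then taking limits in $h$ gives

$$h_x-ah_T\in V_{xy}\qquad\text{for all }h\in\overline N.\tag{3}$$

*Step 1: Three alternatives allow a change of sign.* Let $x,y,z$ be distinct and $f\in V_{xz}$. Applying (3) to $h=f\cdot(\delta_x-\delta_z)$ gives $(1-a)f\in V_{xy}$. So $V_{xy}$ does not depend on $y$; call it $V_x$. Then

$$V_x=-V_y=V_z=-V_x.$$

All these cones are therefore one closed linear subspace $V$.

*Step 2: $V$ separates points.* As $c$ varies, $a$ takes more than one value. By (3) and linearity, $h_x\in V$ for every $h\in\overline N$. Taking $h(q)=q-c$ shows that $V$ contains every coordinate function.

*Step 3: $V$ is an algebra.* For $h\in N$, the quotients $(g_\varepsilon-g_0)/\varepsilon$ lie in $V$. Their uniform limit shows that $(h_x-ah_T)h_T\in V$, and this extends to $h\in\overline N$ by continuity. Taking $h=f\cdot(\delta_x-\delta_z)$ gives $f^2\in V$ for every $f\in V$. A linear space closed under squares is closed under products.

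By the Stone–Weierstrass theorem, $V=C(\Delta,\mathbb R)$. Every $h\in C(\Delta,H)$ equals $\sum_{x\ne y}h_x\cdot(\delta_x-\delta_y)$ for any fixed $y$. This proves (i).

For (ii), consider the convex cone of functions $\lambda(f-s)$ with $\lambda\ge0$ and $f\delta_x+(1-f)\delta_y\in E_2$. Every $k$ in this cone has the stated property. Like $N$, the cone does not depend on its base point $s\in(0,1)$. Using the base point $a$, we see that it contains the functions $g_\varepsilon$ in (2). By (i), its closure contains $h_x-ah_T$ for every $h\in C(\Delta,H)$. Taking $h=k\cdot(\delta_x-\delta_y)$ gives any continuous $k$. ∎

**Theorem 1 (Every shape occurs).** *Let $|X|\ge3$. Fix any $\alpha\in(0,1)$ and any Luce utility $u$, and let $p_0=u(\cdot\mid S)$. Let $h:\Delta\to\mathbb R^S$ be continuous, with coordinates summing to zero.*

*(i) For every $\eta>0$ and all sufficiently small $\varepsilon>0$, some $(\alpha,u)$-network has $\|p-p_0-\varepsilon h\|\le\eta\varepsilon$.*

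*(ii) For every finite $Q\subset\Delta$ and all sufficiently small $\varepsilon>0$, some $(\alpha,u)$-network has $p=p_0+\varepsilon h$ on $Q$.*

*The intermediaries' menus can be taken to have at most two alternatives.*

*Proof.* Choose a full-support $c$ with $c(\cdot\mid S)=p_0$, and put $D=\kappa+c(S)$. For $k\in N$ and small $\varepsilon$, give the DM the feed $c+\varepsilon k$. Then

$$\frac{p-p_0}{\varepsilon}=\frac{k|_S-k(S)p_0}{D+\varepsilon k(S)}.\tag{4}$$

As $\varepsilon\to0$, the right side converges uniformly to a function within $2\|k-Dh\|/D$ of $h$. Lemma 1(i) now gives (i).

The restrictions of $N$ to $Q$ form a dense convex subset of the finite-dimensional space $H^Q$, so they form the whole space. We can thus choose $k=Dh$ on $Q$, and (4) gives (ii). ∎

The response can therefore depend on which infeasible good is shown, move against a shift among feasible goods, or grow as the feasible share falls. Theorem 1 lets the amplitude depend on the pattern. We now ask for an amplitude that works for all patterns at once.

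### 4.2 A bound on the size of the response

For a nonempty set $Q$ of distributions, define its *spread* by

$$\sigma(Q)=1-\sum_x\inf_{q\in Q}q(x).$$

This is the mass that the members of $Q$ do not have in common. For two distributions it is their total variation distance.

**Lemma 2 (Spread bound).** *For every menu, baseline, and nonempty $Q\subseteq\Delta$,*

$$\sigma(F_T(Q))\le\frac{\sigma(Q)}{\kappa+\sigma(Q)}.\tag{5}$$

*Every relayed rule satisfies $\sigma(p(Q))\le\max\{\sigma(Q),\theta\}$. If $\sigma(Q)<\theta$, then $\sigma(p(Q))<\theta$.*

*Proof.* Let $m$ be the coordinatewise infimum of $Q$, and let $s=\sigma(Q)$. For $e\in Q$, the vector $e-m$ is nonnegative with total mass $s$. Hence, coordinatewise,

$$F_T(e)\ge\frac{\kappa b_T+m|_T}{\kappa+m(T)+s}.$$

The right side has total mass at least $\kappa/(\kappa+s)$, which proves (5).

The map $\varphi(s)=s/(\kappa+s)$ is strictly increasing, fixes $\theta$, and satisfies $\varphi(s)\le s$ for $s\ge\theta$. The infimum of an average is at least the average of the infima, so

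$$\sigma(e_i(Q))\le\max_{j<i}\sigma(r_j(Q)).$$

Both remaining claims follow by induction on $i$. ∎

### 4.3 Reaching the bound

For Lemmas 3 and 4, assume $\alpha>1/2$, so that $\kappa+\theta=1$. Fix distinct $z_1,z_2\in X\setminus S$ and a full-support $p_0\in\Delta(S)$.

Let $u^M$ equal $p_0$ on $S$, $M$ on $\{z_1,z_2\}$, and $1$ elsewhere. Let $b^M$ be its Luce baseline system, and let $b^\infty=\lim_{M\to\infty}b^M$. Under $b^\infty$, a menu containing exactly one $z_i$ has baseline $\delta_{z_i}$. Write $E^M$ for the feeds under $b^M$, where $M\le\infty$. Finally, define

$$U=\{v\in\mathbb R^S_+:|v|\le\theta\},\qquad [v]_i=v+(1-|v|)\delta_{z_i},\qquad \ell(s)=s\delta_{z_1}+(1-s)\delta_{z_2}.$$

We treat the limiting tastes first and then return to finite $M$.

**Lemma 3 (Limiting tastes).** *For every continuous $v:\Delta\to U$, the function $[v]_1$ belongs to $\overline{E^\infty}$.*

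*Proof.* Let $A_i$ be the set of continuous $v:\Delta\to\mathbb R_+^S$ with $\|v\|\le1$ and $[v]_i\in\overline{E^\infty}$. It is closed and convex, and it contains the constants $0$ and $\delta_x$ for $x\in S$.

*Step 1: Alternating the infeasible good.* Put $\Phi(v)=v/(\kappa+|v|)$. By (1),

$$F_{S\cup\{z_2\}}([v]_1)=[\Phi(v)]_2.$$

So $\Phi$ maps $A_1$ into $A_2$ and, symmetrically, $A_2$ into $A_1$. Since $\Phi(\varepsilon v)/\varepsilon\to v/\kappa$ as $\varepsilon\to0$, the two sets generate the same closed convex cone. Call it $\mathcal C$.

*Step 2: $\mathcal C=C(\Delta,\mathbb R^S_+)$.* Take $k$ from the dense set in Lemma 1(ii), so that $\ell(\tfrac12+k/n)\in E^\infty$ for all large $n$. For $v\in A_2$ and $\varepsilon\in(0,1)$,

$$F_{S\cup\{z_1\}}\Big(\tfrac12[\varepsilon v]_2+\tfrac12\ell(\tfrac12+k/n)\Big)=\left[\frac{\varepsilon v}{2\kappa+\frac12+k/n+\varepsilon|v|}\right]_1.$$

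The function in brackets lies in $A_1$. Divide it by $\varepsilon$ and let $\varepsilon\to0$. Since $A_2$ generates $\mathcal C$, we find that $\mathcal C$ is closed under multiplication by $(1+k/(nD))^{-1}$, where $D=2\kappa+\frac12$.

Apply this multiplication $n$ times and let $n\to\infty$. Then $\mathcal C$ is closed under multiplication by $\exp(-k/D)$. By density of $k$, it is closed under multiplication by every positive continuous function. As $\mathcal C$ is a closed convex cone containing $\delta_x$ for each $x\in S$, the claim follows.

*Step 3: Amplification.* By induction,

$$\Phi^n(v)=\frac{v}{\kappa^n+(1+\kappa+\dots+\kappa^{n-1})|v|}.$$

Let $f$ be a positive multiple of a member of $A_1$. Since $\kappa<1$, we have $\kappa^{2n}f\in A_1$ for large $n$. Hence

$$\frac{f}{1+|f|/\theta}=\lim_{n\to\infty}\Phi^{2n}(\kappa^{2n}f)\in A_1,$$

the limit being uniform. By continuity, $f/(1+|f|/\theta)\in A_1$ for all $f\in\mathcal C$.

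Given a continuous $v:\Delta\to U$ with $\|v\|<\theta$, take $f=v/(1-|v|/\theta)$ to obtain $v\in A_1$. Closedness covers $\|v\|=\theta$. ∎

Lemma 3 alone would force $M$ to grow with the complexity of the target. The next lemma avoids this by using only two fixed networks from the limiting model. For $\gamma>0$, let

$$U_\gamma=\{v\in\mathbb R^S: v(x)\ge\gamma\text{ for all }x\in S,\ |v|\le\theta-\gamma\}.$$

**Lemma 4 (Fixed tastes).** *For every $\gamma>0$ there is a finite $M_0$ with the following property. For each $M\ge M_0$, every continuous $v:\Delta\to U_\gamma$ is a uniform limit of functions $e|_S$ with $e\in E^M$.*

*Proof.* We use the following cancellation fact twice.

> **(C)** Let $R$ be a closed convex set in a normed space. If every point of the closed ball of radius $\eta$ about $v$ is at distance at most $\eta$ from $R$, then $v\in R$.

Otherwise, a linear functional $\Lambda$ of norm one has $\Lambda(v)>\sup_R\Lambda$. Its supremum over the ball then exceeds $\sup_R\Lambda+\eta$, a contradiction.

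*Step 1: A fixed network that doubles small deviations.* The probability

$$F_{\{z_1,z_2\}}([v]_1)(z_1)=1-\frac{\kappa/2}{\kappa+1-|v|}$$

rises by some amount $c_0>0$ when $|v|$ falls from $\theta$ to $0$. Choose $\xi\in(0,1/4)$ with $8\xi<c_0$. Choose a continuous $v:\Delta\to U$ with $|v|=\theta$ at $\ell(\frac12)$ and $v=0$ at $\ell(\frac12+\xi)$.

Approximate $[v]_1$ by Lemma 3 and append a follower with menu $\{z_1,z_2\}$. The resulting feed maps $\ell(s)$ to $\ell(\psi_\infty(s))$, where

$$\psi_\infty(\tfrac12+\xi)-\psi_\infty(\tfrac12)>8\xi.$$

So $\psi_\infty'(s_0)>8$ at some $s_0\in(\frac12,\frac34)$.

Under $b^M$, the same network gives a map $\psi_M:[0,1]\to[0,1]$. By (F4), $\psi_M'(s_0)>8$ for large $M$. Put

$$w=\frac2{\psi_M'(s_0)}<\frac14,\qquad s_1=\frac{s_0-w\psi_M(s_0)}{1-w}\in[0,1],\qquad \chi_M=w\psi_M+(1-w)s_1.$$

By (F1), some feed in $E^M$ maps $\ell(s)$ to $\ell(\chi_M(s))$. Also $\chi_M(s_0)=s_0$ and $\chi_M'(s_0)=2$. By (F4), there are $M_1$ and $L\ge1$ such that

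$$|\chi_M(s_0+\tau)-s_0-2\tau|\le L\tau^2\qquad\text{for all }M\ge M_1\text{ and }s_0+\tau\in[0,1].\tag{6}$$

*Step 2: All scalar signals of a fixed small amplitude.* Fix $M\ge M_1$ and let $\rho=1/(8L)$. We claim that, for every real $|h|\le2\rho$ and every $n$, the $n$-th iterate satisfies

$$|\chi_M^n(s_0+2^{-n}h)-s_0-h|\le\rho.\tag{7}$$

To see this, put $y_i=2^{n-i}\big(\chi_M^i(s_0+2^{-n}h)-s_0\big)$ for $0\le i\le n$. Then $y_0=h$, and (6) gives

$$|y_{i+1}-y_i|\le L\,2^{i-n-1}y_i^2.$$

Inductively, $|y_i|\le4\rho$ and $|y_i-h|\le16L\rho^2\sum_{j<n}2^{j-n-1}\le\rho$. The case $i=n$ is (7).

Let $B$ be the set of continuous $f:\Delta\to[0,1]$ with $\ell\circ f\in\overline{E^M}$. It is closed and convex, and by (F3) it is stable under $f\mapsto\chi_M\circ f$.

Apply Lemma 1(ii) to the system $b^M$. For a dense set of functions $h$ in the ball $\|h\|\le2\rho$, we have $s_0+2^{-n}h\in B$ for large $n$. By (7), $s_0+h$ is then within $\rho$ of $B$. By density, the same holds for all $\|h\|\le2\rho$. Fact (C) now gives

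$$\ell(s_0+h)\in\overline{E^M}\qquad\text{for every continuous }h\text{ with }\|h\|\le\rho.\tag{8}$$

The radius $\rho$ does not depend on $M$.

*Step 3: A fixed network that enlarges these signals.* For $v\in U$, define under $b^M$

$$J_M(v)=\frac1{|S|}\sum_{x\in S}F_{\{x,z_1\}}\Big(\tfrac12\delta_x+\tfrac12\ell\big(s_0+\rho v(x)\big)\Big).$$

By (8), $J_M\circ v\in\overline{E^M}$ for every continuous $v:\Delta\to U$. Moreover, $J_M\to J_\infty$ uniformly on $U$, and

$$J_\infty(v)(x)=\frac{1}{|S|\,\big(2\kappa+1+s_0+\rho v(x)\big)}\qquad(x\in S).$$

So $J_\infty$ is a continuous injection on the compact set $U$. Its inverse extends to a continuous map $G:\Delta\to U$, by Tietze's theorem followed by Euclidean projection onto $U$.

By Lemma 3, choose a network whose feed $d_\infty$ satisfies $\|d_\infty|_S-G\|<\gamma/2$. Let $d_M$ be its feed under $b^M$. By (F4), there is $M_0\ge M_1$ such that

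$$\Big|\,d_M(J_M(v))|_S-v\,\Big|\le\gamma\qquad\text{for all }v\in U\text{ and }M\ge M_0.$$

By (F3), every continuous $U$-valued function is therefore within $\gamma$ of the closed convex set $R=\overline{\{e|_S:e\in E^M\}}$. If $v$ takes values in $U_\gamma$, the ball of radius $\gamma$ about $v$ consists of $U$-valued functions. Fact (C) gives $v\in R$. ∎

**Theorem 2 (Sharp anything-goes theorem).** *Suppose $|S|\ge2$ and $|X\setminus S|\ge2$. Fix $\alpha\in(0,1)$ and a full-support $p_0\in\Delta(S)$.*

*(i) If $0<t<2-1/\alpha$, there is a Luce utility $u$ with $u(\cdot\mid S)=p_0$ such that, for every continuous $g:\Delta\to\Delta(S)$, the rule*

$$q\longmapsto(1-t)\,p_0+t\,g(q)$$

*is a uniform limit of relayed rules of $(\alpha,u)$-networks.*

*(ii) If $\max\{0,2-1/\alpha\}<t\le1$, there is a continuous $g$ for which this rule is not even a pointwise limit of relayed rules with parameter $\alpha$, whatever the baselines.*

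*Proof.* (i) Since $1-t>\kappa$ and $\kappa+\theta=1$, we can choose $s\in(0,\theta)$ with $(\kappa+s)(1-t)>\kappa$. Put

$$f=(1-t)p_0+tg,\qquad v=(\kappa+s)f-\kappa p_0.$$

Then $v\ge\big((\kappa+s)(1-t)-\kappa\big)p_0$ and $|v|=s$. So $v$ takes values in $U_\gamma$ for some $\gamma>0$ that does not depend on $g$.

Take $u=u^{M_0}$ from Lemma 4, and give the DM feeds whose restrictions to $S$ converge to $v$. Her rules converge uniformly to $(\kappa p_0+v)/(\kappa+s)=f$.

(ii) Choose $q\ne q'$ with $\sigma(\{q,q'\})<t$. Choose a continuous $g$ with $g(q)=\delta_x$ and $g(q')=\delta_y$, for distinct $x,y\in S$. The target rule has spread $t$ on $\{q,q'\}$. By Lemma 2, every relayed rule has spread at most $\max\{\sigma(\{q,q'\}),\theta\}<t$ there. ∎

When the variation in exposure is limited, a single inequality describes the closure of the model.

**Corollary 1 (Characterization on narrow domains).** *Suppose $|X\setminus S|\ge2$ and $\alpha>1/2$. Let $Q\subseteq\Delta$ be nonempty and compact, with $\sigma(Q)\le2-1/\alpha$. A continuous $f:Q\to\Delta(S)$ is a uniform limit on $Q$ of relayed rules with parameter $\alpha$ and unrestricted baselines if and only if*

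$$\sigma(f(Q))\le2-1/\alpha.$$

*Proof.* **($\Rightarrow$)** Apply Lemma 2. Spread is continuous under uniform convergence.

**($\Leftarrow$)** The coordinatewise infimum $m$ of $f$ has $|m|\ge1-\theta$. With $p_0=m/|m|$, we can write $f=(1-\theta)p_0+\theta g$ for a continuous $g:Q\to\Delta(S)$. Extend $g$ continuously to a map $\Delta\to\Delta(S)$. Approximate $p_0$ by full-support distributions and apply Theorem 2(i) with $t\uparrow\theta$. ∎

## 5. Identification

### 5.1 Finitely many exposures

Suppose the analyst observes distinct displays $q_1,\dots,q_K\in\Delta$ and full-support choice distributions $P_1,\dots,P_K\in\Delta(S)$. Let $\sigma_q$ and $\sigma_P$ be the spreads of the two collections. Say that $\alpha$ *rationalizes* the data if, for some Luce utility $u$, some $(\alpha,u)$-network has $p(q_i)=P_i$ for all $i$.

**Theorem 3 (Identified set).** *Suppose $|X\setminus S|\ge2$. Every $\alpha$ in the interval*

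$$\left(\frac1{2-\sigma_P},\ 1\right)$$

*rationalizes the data. If $\sigma_P>\sigma_q$, no other $\alpha\in(0,1)$ does.*

The proof is in Appendix B. The interval is always nonempty, since full support gives $\sigma_P<1$. No such dataset rejects relayed influence, however many regimes it contains.

### 5.2 Overidentification tests

Passing the tests of the direct model does not protect the analyst against intermediaries.

**Corollary 2 (Spurious identification).** *Suppose $|X\setminus S|\ge2$ and $\alpha>1/2$. Take $\hat\alpha\in(0,1)$, a full-support $\hat p_0\in\Delta(S)$, and a nonempty finite $Q\subset\Delta$ such that*

$$\frac{\hat\alpha\,\sigma(Q)}{1-\hat\alpha+\hat\alpha\,\sigma(Q)}<2-\frac1\alpha.\tag{9}$$

*Then, for some $u$, an $(\alpha,u)$-network agrees exactly on $Q$ with the direct AWLM with parameters $(\hat\alpha,\hat p_0)$.*

*Proof.* The direct model generates full-support choices. By (5), their spread is at most the left side of (9). Apply Theorem 3. ∎

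Such data satisfy every overidentifying restriction of the direct model. If two of the choice distributions differ, Ye's formulas return $(\hat\alpha,\hat p_0)$, although every follower has strength $\alpha$. Condition (9) holds for every design when $\hat\alpha<2-1/\alpha$. It holds for any given $\hat\alpha$ when the displays are close enough together.

### 5.3 Extrapolation below one half

Under the hypotheses of Theorem 2(i), two limits of relayed rules can agree on an open set of displays and differ elsewhere. Weak influence rules this out.

**Proposition 2 (Unique continuation).** *Fix $\alpha<1/2$. Two uniform limits of relayed rules, with arbitrary baselines, that agree on a nonempty relatively open subset of $\Delta$ agree on all of $\Delta$.*

The proof is in Appendix B.

## 6. Conclusion

With a common utility, aspirational dampening extends to any acyclic network whose members can choose everything the DM can. Once menus are unrestricted, followers with identical tastes can generate any continuous shape of response. With two goods outside the DM's menu, the supremum of the share of her behavior that can be made arbitrary is exactly $\max\{0,2-1/\alpha\}$. Point identification of influence therefore needs information about the DM's own exposure or restrictions on the intermediaries.

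We have not bounded the number of intermediaries that the constructions require. We have also not determined the best amplitude for a prescribed utility, or when only one good is infeasible. Lemma 2 gives an upper bound in both cases.

## Appendix A. Notation Glossary

| Symbol | Meaning |
|---|---|
| $X$, $S$, $\Delta$ | all alternatives, the DM's menu, distributions on $X$ |
| $q$, $p(q)$, $p_0$ | the influencer's display, the DM's choice, her baseline |
| $\alpha$, $\kappa$, $\theta$ | influence strength, $(1-\alpha)/\alpha$, $\max\{0,2-1/\alpha\}$ |
| $F_T$ | the AWLM response on menu $T$ |
| $E$, $E_2$, $E^M$ | all feeds, feeds from menus of size at most two, feeds under $b^M$ |
| $\sigma(Q)$ | the spread of a set of distributions |

## Appendix B. Proofs

### B.1 Proof of Proposition 1

We show by induction that

$$r_i(q)=a_i(\zeta)+\lambda_i(\zeta)\,q|_S,$$

where $\lambda_i\ge0$, the vector $a_i(\zeta)\in\mathbb R_+^X$ is coordinatewise nondecreasing in $\zeta$, and $a_i(\zeta)|_S$ is a multiple of $p_0$. For the influencer, take $a_0=\zeta$ and $\lambda_0=1$.

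For follower $i$, let $\bar a=\sum_jw_{ij}a_j$ and $\bar\lambda=\sum_jw_{ij}\lambda_j$. Since $X\setminus S_i$ is disjoint from $S$, her denominator is

$$D_i=\kappa+1-\bar a(X\setminus S_i).$$

It is positive and nonincreasing in $\zeta$. Set

$$a_i=\frac{\kappa b_i+\bar a|_{S_i}}{D_i},\qquad\lambda_i=\frac{\bar\lambda}{D_i}.$$

These have the required properties, because $b_i|_S$ is a multiple of $u|_S$.

The DM's vector $a_n$ is supported on $S$, so $a_n=|a_n|\,p_0$. Her probabilities sum to one, so $\lambda_nq(S)=1-|a_n|$. Take $\beta=1-|a_n|$. ∎

### B.2 Proof of Theorem 3

Let $\alpha>1/(2-\sigma_P)$, which is equivalent to $\theta>\sigma_P$. The coordinatewise minimum $m$ of the $P_i$ is strictly positive, with $|m|=1-\sigma_P>\kappa$. Set $p_0=m/|m|$, and choose $s\in(0,\theta)$ with $(\kappa+s)|m|>\kappa$. The vectors

$$v_i=(\kappa+s)P_i-\kappa p_0$$

are strictly positive and have total mass $s$. Hence $(v_1,\dots,v_K)$ is interior to $(U_\gamma)^K$ for small $\gamma$.

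Take $M=M_0$ from Lemma 4, and consider the convex set

$$\Gamma=\big\{\big(e(q_1)|_S,\dots,e(q_K)|_S\big):e\in E^M\big\}.$$

The $q_i$ are distinct and $U_\gamma$ is convex. By a partition of unity, any $K$ values in $U_\gamma$ can be interpolated by a continuous function $\Delta\to U_\gamma$. Lemma 4 therefore gives $(U_\gamma)^K\subseteq\overline\Gamma$.

A convex set in finite dimensions contains the interior of its closure. So some feed has $e(q_i)|_S=v_i$ for all $i$. A DM with this feed chooses

$$\frac{\kappa p_0+v_i}{\kappa+s}=P_i.$$

Conversely, suppose that $\sigma_P>\sigma_q$ and that $\alpha$ rationalizes the data. If $\sigma_q\ge\theta$, Lemma 2 would give $\sigma_P\le\sigma_q$. Hence $\sigma_q<\theta$, and Lemma 2 gives $\sigma_P<\theta$. Thus $\alpha>1/(2-\sigma_P)$. ∎

### B.3 Proof of Proposition 2

Here $\kappa>1$. Let $e\in\Delta$, and let $h\in\mathbb C^X$ satisfy $h(X)=0$ and $|h|<2(\kappa-1)$. Then

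$$F_T(e+h)-F_T(e)=\frac{h|_T-h(T)F_T(e)}{\kappa+e(T)+h(T)}.$$

Since $h(T)=-h(X\setminus T)$, the numerator has norm at most $|h|$, and $|h(T)|\le|h|/2$. The denominator therefore has modulus at least one. So the difference sums to zero and has norm at most $|h|$.

Averaging preserves both properties. By induction along the network, every relayed rule extends holomorphically to

$$\Omega=\{q+h:\ q\in\Delta,\ h\in\mathbb C^X,\ h(X)=0,\ |h|<2(\kappa-1)\},$$

and the extension has norm at most $2\kappa-1$.

The set $\Omega$ is convex and open in the complex hyperplane of vectors summing to one. By Montel's theorem, every uniform limit of relayed rules also extends holomorphically to $\Omega$. If two extensions agree on a relatively open subset of $\Delta$, they have the same Taylor series at an interior point of that subset. They therefore agree on $\Omega$. ∎
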